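# Exact Stepsize Thresholds for the Inexact Gradient Descent Method with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanh, Mordukhovich and Tran proved convergence of the inexact gradient descent method with momentum (IGDm) under a condition that forces $\beta^2+\nu<1$, where $\beta$ bounds the momentum and $\nu$ the relative gradient error. We remove this restriction. For the heavy ball method, Nesterov's method and the methods interpolating between them, with arbitrarily varying momentum, we find the exact stepsize threshold in terms of the descent constant of the nonconvex objective, for all $\beta<1$ and $\nu<1$. For large momentum the threshold is also exact in terms of the Lipschitz constant of the gradient. For arbitrary bounded extrapolation we give a bound that is asymptotically exact as $\beta\uparrow1$. Below these bounds we obtain global and local convergence, with rates under the Polyak-Łojasiewicz-Kurdyka (PLK) condition. The results apply to the momentum versions of the extragradient method, sharpness-aware minimization and the inexact proximal point method.

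**Key words:** inexact gradient methods, momentum, relative errors, stepsize thresholds, global and local convergence

## 1 Introduction

We study the problem
$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n,$$
where $f$ may be nonconvex and $\nabla f$ is $L$-Lipschitz on an open convex set $X$. The method IGDm of Khanh, Mordukhovich and Tran [7] takes the steps
$$x^{k+1}=x^k+\beta_k(x^k-x^{k-1})-\tau g^k,$$
where $g^k$ approximates the gradient at $x^k+\gamma_k(x^k-x^{k-1})$ with relative error $\nu$. It contains Polyak's heavy ball method [13] ($\gamma_k=0$) and Nesterov's method [10] ($\gamma_k=\beta_k$).

For $\beta_k\le\beta$ and $|\beta_k-\gamma_k|\le\delta$, the main result [7, Theorem 3.5] gives global convergence when
$$\max\{L\tau,\;2L\tau\delta+(1+L\tau)\beta^2\}<1-\nu. \tag{1.1}$$
The local result [7, Theorem 3.6] requires $\beta^2<1-\nu$ and a sufficiently small stepsize. For $\beta=0.9$ and $\nu\ge0.19$, neither result admits any stepsize.

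We show that every pair $\beta<1$, $\nu<1$ is admissible, and we determine the permitted stepsizes. They are described by the function $S(\beta,\gamma,\nu)$ of Definition 2.2. In the table, $\ell$ is a descent constant of $f$ (one can always take $\ell=L$) and $\lambda\in[0,1]$.

| Extrapolation | Condition for convergence | Sharpness |
|---|---|---|
| $\gamma_k=\lambda\beta_k$ | $\ell\tau<S(\beta,\lambda\beta,\nu)$ | exact for all $\beta,\lambda,\nu$ |
| $\gamma_k=\lambda\beta_k$ | $L\tau<S(\beta,\lambda\beta,\nu)$ | exact if $1-\beta\le\nu^2/5$; always within a factor 8 |
| any bounded $\gamma_k$ | condition (B) of Section 3 | asymptotically exact as $\beta\uparrow1$ |

*Table 1: Results of Theorems 3.3, 3.4, 5.1 and Corollary 5.2*

For example, when $\beta=0.9$ and $\nu=0.6$, the exact bound on $L\tau$ is about $0.0167$ for the heavy ball method and about $0.0347$ for Nesterov's method. Our main theorem also covers all parameters satisfying (1.1).

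Let us compare this with other work. With exact gradients, the heavy ball bound $L\tau<2(1-\beta)$ is classical [16, 11], and it is the limit of ours as $\nu\downarrow0$. General constant momentum with exact gradients and small stepsizes is treated in [6]. Relative errors in momentum methods have been analyzed for convex objectives or sector-bounded gradients [4, 8, 14]. Nonconvergence of the exact heavy ball method on strongly convex functions is studied in [5, 12]. These results do not give a threshold for nonconvex objectives with relative errors and varying momentum.

Several of our tools have known origins. The weights in Lemma 2.4 were found by the multiplier method of robust control [15, 8, 4], although the proof is elementary. Merit functions defined by a maximum are familiar from nonmonotone methods; see [9]. The passage from descent estimates to convergence and rates follows [1, 2, 3, 11]. Rotating orbits and their smoothing by convolution appear in [5].

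Section 2 defines the threshold and proves the inequality behind it. Section 3 contains the convergence analysis, Section 4 its applications, and Section 5 the matching examples. Section 6 lists what remains open.

## 2 Preliminaries and Auxiliary Results

We write $\mathbb B(x,r)$ for the open Euclidean ball, $[t]_+=\max\{t,0\}$, and $\mathcal C^{1,1}_L$ for the class of functions with a globally $L$-Lipschitz gradient. Lipschitz continuity of $\nabla f$ on $X$ gives
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|^2,\qquad x,y\in X. \tag{2.1}$$
A number $\ell>0$ is a *descent constant* of $f$ if
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\ell2\|y-x\|^2,\qquad x,y\in X. \tag{2.2}$$
Equivalently, $\frac\ell2\|\cdot\|^2-f$ is convex on $X$.

**Definition 2.1.** The *PLK condition* holds at $\bar x$ if there are a neighborhood $U$ of $\bar x$, a number $\bar\eta>0$, and a continuous concave function $\varphi:[0,\bar\eta)\to[0,\infty)$, which vanishes at $0$ and is $\mathcal C^1$ with $\varphi'>0$ on $(0,\bar\eta)$, such that
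$$\varphi'(f(x)-f(\bar x))\|\nabla f(x)\|\ge1\quad\text{whenever } x\in U,\ 0<f(x)-f(\bar x)<\bar\eta.$$
It holds *with exponent* $q\in[0,1)$ if $\varphi$ is a multiple of $t^{1-q}$.

Fix $0\le\gamma\le\beta<1$ and $\nu\in(0,1)$, and put
$$\varepsilon=1-\beta,\quad c=\sqrt{1-\nu^2},\quad \rho=\beta-\gamma\varepsilon,\quad \Gamma=\gamma(1+\gamma),$$
$$N=\frac{1+\gamma\varepsilon}{1+2\gamma},\qquad \nu_1=\frac\varepsilon N,\qquad \nu_2=\frac1N\sqrt{\frac{\varepsilon}{1+\gamma}}.$$
Note that $\rho=1-\varepsilon(1+\gamma)\ge\beta^2$. Hence $\nu_1<\nu_2$ if $\beta>0$, while $\nu_1=\nu_2=1$ if $\beta=0$.

**Definition 2.2.** The *threshold* $S=S(\beta,\gamma,\nu)$ is given as follows.

- **Regime I** ($\nu\le\nu_1$): $\;S=2(1-\nu)\varepsilon$.
- **Regime II** ($\nu_1<\nu<\nu_2$): $\;S=2\varepsilon-\nu^2N-\varepsilon^2/N$.
- **Regime III** ($\nu\ge\nu_2$): $\;S$ is the least positive zero of
$$\Psi(s)=c^2\varepsilon^2-s\big(\varepsilon+2\rho-2m(s)\big)+\Gamma s^2,\qquad m(s)=\sqrt{c^2\beta-\gamma s}.$$

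Since $\nu_2^2\le\frac92\varepsilon$, Regime III occurs whenever $1-\beta\le\nu^2/5$. For the heavy ball method the definition reads
$$S(\beta,0,\nu)=\begin{cases}2(1-\nu)(1-\beta),&\beta\le1-\nu,\\ 1-\nu^2-\beta^2,&1-\nu<\beta<1-\nu^2,\\ \dfrac{(1-\nu^2)(1-\beta)^2}{1+\beta-2\sqrt{\beta(1-\nu^2)}},&\beta\ge1-\nu^2.\end{cases}$$

**Lemma 2.3.** *The threshold is well defined and $0<S\le2(1-\nu)\varepsilon$. Moreover:*

**(i)** *In Regime II we have $S\ge(1-\nu)\varepsilon/2$, and $\eta:=(\nu^2N-\varepsilon)/S$ satisfies*
$$-\tfrac12<\eta<\gamma,\qquad (1+\eta)S=\frac{\varepsilon\rho}{1+\gamma\varepsilon}.$$

**(ii)** *In Regime III the number $m:=m(S)$ satisfies $S\le m$ and $m+\Gamma S\le\rho$.*

**(iii)** *For fixed $\nu$, we have $S/\varepsilon^2\to c^2/(2-2c)$ as $\beta\uparrow1$, uniformly in $\gamma\in[0,\beta]$.*

**Proof.** Regime I needs no argument, so let $\beta>0$. Put $\xi_*=\rho/((1+\gamma)(1+\gamma\varepsilon))$. Substitution gives
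$$\xi_*+\Gamma\xi_*^2=1-\nu_2^2,\qquad 2\varepsilon-\nu_2^2N-\frac{\varepsilon^2}N=\varepsilon\xi_*, \tag{2.3}$$
$$\sqrt{\rho\xi_*+\beta\Gamma\xi_*^2}=\frac{\rho}{1+\gamma\varepsilon}=\rho-\Gamma\varepsilon\xi_*. \tag{2.4}$$

In Regime II, the AM-GM inequality gives $S\le2(1-\nu)\varepsilon$. The formula for $S$ is concave and strictly decreasing in $\nu$. It equals $2(1-\nu_1)\varepsilon$ at $\nu_1$ and $\varepsilon\xi_*$ at $\nu_2$. Since $\Gamma\xi_*\le1$, (2.3) shows that $\xi_*\ge(1-\nu_2)/2$. Thus $S\ge(1-\nu)\varepsilon/2$ and $S>\varepsilon\xi_*$. The rest of (i) follows from
$$(1+\eta)S=\varepsilon-\varepsilon^2/N=(1+\gamma)\varepsilon\xi_*,\qquad (1+2\eta)S=\nu^2N-\varepsilon^2/N>0.$$

In Regime III, let $\xi>0$ solve $\xi+\Gamma\xi^2=c^2$. Then $\xi\le\xi_*\le\rho$ by (2.3). For $s_0=\varepsilon\xi$ we have $m(s_0)^2=\rho\xi+\beta\Gamma\xi^2$, so (2.4) yields $m(s_0)+\Gamma s_0\le\rho$. Write
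$$\Psi(s)=\big(c^2\varepsilon^2-\varepsilon s-\Gamma s^2\big)-2s\big(\rho-m(s)-\Gamma s\big).$$
The first bracket is nonnegative on $[0,s_0]$ and vanishes at $s_0$. Hence $\Psi(0)>0\ge\Psi(s_0)$, so $S$ exists and
$$S\le s_0\le c^2\varepsilon\le2(1-\nu)\varepsilon.$$
The same representation at $s=S$ gives $m+\Gamma S\le\rho$. Also $m^2\ge m(s_0)^2\ge\rho\xi\ge\xi^2\ge S^2$, which proves (ii).

Finally, $c^2\varepsilon^2/S=\varepsilon+2\rho-2m-\Gamma S\to2-2c$ as $\beta\uparrow1$, which is (iii). ∎

The next inequality underlies both the convergence proofs and the examples.

**Lemma 2.4.** *Define*
$$(h,\theta)=(\nu\varepsilon,\gamma),\qquad(\nu^2N,\gamma),\qquad\Big(\varepsilon+\gamma S,\ \frac{\beta-m-\gamma S}{\varepsilon+\gamma S}\Big)$$
*in Regimes I, II, III, respectively, and let $\kappa=\big((\beta-h\theta)(h-\varepsilon)+c^2\beta\varepsilon\big)/h$. For $v,v'\in\mathbb R^n$ put*
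$$u=\beta v-v',\qquad w=(1+\theta)v'-\theta v,$$
$$M=\gamma(1+\theta)\|v'-v\|^2+(1+2\theta-2\gamma)\|v'\|^2.$$
*Then $\theta\ge\gamma$, $\kappa\ge\gamma S$, and*
$$\|u+hw\|^2-c^2\|u\|^2+hSM\le h\kappa(\|v\|^2-\|v'\|^2), \tag{2.5}$$
*with equality in Regimes II and III. If $\|p-u\|\le\nu\|u\|$ and $\zeta:=\nu\|u\|-h\|w\|$, then*
$$2\langle p,w\rangle+SM\le\kappa(\|v\|^2-\|v'\|^2)-\zeta^2/h. \tag{2.6}$$

**Proof.** In Regime III, $\theta\ge\gamma$ is equivalent to $m+\Gamma S\le\rho$, which holds by Lemma 2.3.

Put $a=h(1+\theta)$ and $b=h\theta$, so that $u+hw=(\beta-b)v-(1-a)v'$. We use the identity
$$\|sv'-tv\|^2=st\|v'-v\|^2+(s-t)^2\|v'\|^2+t(t-s)(\|v\|^2-\|v'\|^2). \tag{2.7}$$
It shows that the left side of (2.5) minus the right side equals $K_1\|v'-v\|^2+K_2\|v'\|^2$, where
$$K_1=(1-a)(\beta-b)-c^2\beta+\gamma Sa,\qquad K_2=(\varepsilon-h)^2-c^2\varepsilon^2+S(a+b-2\gamma h).$$

In Regimes I and II we have $K_2=\nu^2\varepsilon^2-2\varepsilon h+h^2+Sh=0$. Substituting this into $K_1$ gives
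$$K_1=\nu^2(\beta-\Gamma\varepsilon^2)-h(\beta+\gamma+\beta\gamma-2\Gamma\varepsilon)=\rho(1+2\gamma)(\nu^2N-h).$$
This is nonpositive in Regime I and zero in Regime II. In Regime III we have $a=1-m$ and $b=\beta-m-\gamma S$. Hence $K_1=m^2+\gamma S-c^2\beta=0$ and $K_2=-\Psi(S)=0$. This proves (2.5).

For $v'=\beta v$ we have $u=0$ and
$$M\ge(\Gamma\varepsilon^2+\beta^2)\|v\|^2=\big(\rho^2+\gamma(1-\beta^2)\big)\|v\|^2,$$
so (2.5) forces $\kappa\ge\gamma S$. Finally, (2.6) follows from (2.5) and
$$2h\langle p,w\rangle\le2h\langle u,w\rangle+2h\nu\|u\|\|w\|=\|u+hw\|^2-c^2\|u\|^2-\zeta^2.\qquad∎$$

## 3 Inexact Gradient Descent with Arbitrary Momentum below One

We first state the algorithm and construct its Lyapunov functions. We then derive global and local convergence.

### 3.1 The Algorithm and Its Descent Properties

> **Algorithm 1 (IGDm, [7]).** Choose $x^0=x^1\in X$, $\tau>0$ and $\nu\in(0,1)$. For $k\ge1$, choose $\beta_k,\gamma_k\ge0$ and set
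> $$x^k_{\rm in}=x^k+\beta_k(x^k-x^{k-1}),\qquad x^k_{\rm ex}=x^k+\gamma_k(x^k-x^{k-1}),$$
> $$x^{k+1}=x^k_{\rm in}-\tau g^k,\qquad\text{where }\ \|g^k-\nabla f(x^k_{\rm ex})\|\le\nu\|g^k\|.$$

Throughout, $\beta_k\le\beta<1$ for all $k$. The parameters may depend on the iterates, so restarts are allowed. We consider three alternative conditions.

**(A)** $\gamma_k=\lambda\beta_k$ for all $k$ and some $\lambda\in[0,1]$, and $\ell\tau<S(\beta,\lambda\beta,\nu)$.

**(B)** $\gamma_k\le\bar\gamma$ for all $k$, and
$$\Big(\ell+2\bar\gamma L\min\Big\{1,\frac{3(1-\beta)}{\nu^2}\Big\}\Big)\tau<S(\beta,0,\nu).$$

**(C)** $|\beta_k-\gamma_k|\le\delta$ for all $k$, $\;L\tau<1$, and
$$2L\tau\delta+(1+L\tau)\beta^2+\frac{\nu^2}{1-L\tau}<1.$$

Condition (1.1) implies (C), since it gives $\nu^2/(1-L\tau)<\nu$. Condition (C) comes from a small refinement of the argument in [7]. Conditions (A) and (B) require different Lyapunov functions.

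Put $d_k=\|x^k-x^{k-1}\|$ and $e_k=d_k+d_{k+1}$. We say that *step $k$ lies in* a set if that set contains $x^{k-1}$, $x^k$, $x^{k+1}$, $x^k_{\rm in}$, $x^k_{\rm ex}$ and $x^{k+1}_{\rm ex}$.

**Proposition 3.1.** *Assume (A), (B) or (C). There are constants $\sigma,C>0$, independent of the run, and numbers $H_k$ with $H_1=f(x^1)$ such that, whenever step $k$ lies in $X$,*
$$f(x^{k+1})\le H_{k+1}\le H_k-\sigma d_{k+1}^2, \tag{3.1}$$
$$\|\nabla f(x^k)\|\le Ce_k,\qquad 0\le H_k-f(x^k)\le Ce_k^2. \tag{3.2}$$

**Proof.** Replacing $f$ by $\tau f$, we assume $\tau=1$. Let $t_k=\beta_k/\beta\in[0,1]$, with $t_k=0$ if $\beta=0$, and let $v^k=t_k(x^k-x^{k-1})$. Fix $k$ and write
$$x=x^k,\quad x'=x^{k+1},\quad v=v^k,\quad v'=x'-x,\quad y=x^k_{\rm ex},\quad p=\nabla f(y).$$
Then $u=\beta v-v'$ equals $g^k$, so $\|p-u\|\le\nu\|u\|$.

*Case (A).* Put $\gamma=\lambda\beta$, so that $y=x+\gamma v$. If $\gamma=0$, then (B) holds with $\bar\gamma=0$, so assume $\gamma>0$. Take $\theta,\kappa$ from Lemma 2.4 and set $\alpha=(\kappa-\gamma\ell)/2>0$. For a function $F$ define
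$$V_F(x,v)=F(x)+\frac\theta\gamma\big(F(x+\gamma v)-F(x)\big)+\alpha\|v\|^2,$$
and let
$$H_k=\max\big\{f(x^k),\ f(x^k_{\rm ex}),\ V_f(x^k,v^k)\big\}.$$

We compare $f$ with the quadratic $Q=f(y)+\langle p,\cdot-y\rangle+\frac\ell2\|\cdot-y\|^2$. By (2.2), the function $\phi=Q-f$ is convex and nonnegative on $X$, and $\phi(y)=0$. Therefore
$$V_f(x,v)=V_Q(x,v)+D,\qquad D:=\Big(\frac\theta\gamma-1\Big)\phi(x)\ge0.$$

**Claim 1.** $V_Q(x',v')+D\le H_k-\frac12(S-\ell)\|v'\|^2$.

For all arguments we have
$$V_Q(x,v)=Q(x)+\theta\langle\nabla Q(x),v\rangle+\big(\alpha+\tfrac12\ell\theta\gamma\big)\|v\|^2. \tag{3.3}$$
Since $\nabla Q(x)=p-\ell\gamma v$, it follows that
$$\begin{aligned}2V_Q(x',v')-2V_Q(x,v)&=2\langle p-\ell\gamma v,w\rangle+\ell(1+2\theta)\|v'\|^2-(2\alpha+\ell\theta\gamma)(\|v\|^2-\|v'\|^2)\\&=2\langle p,w\rangle+\ell M-\kappa(\|v\|^2-\|v'\|^2).\end{aligned}$$
By (2.6), this is at most $-(S-\ell)M\le-(S-\ell)\|v'\|^2$. The claim follows.

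**Claim 2.** $Q(x')\le H_k-\sigma\|v'\|^2$ *for a constant $\sigma\in(0,\frac12(S-\ell)]$.*

If $Q(x')\le V_Q(x',v')$, this follows from Claim 1. Otherwise (3.3) shows that $Z:=\langle\nabla Q(x'),v'\rangle$ satisfies $\theta Z<-\alpha\|v'\|^2$. Put $z=y-\lambda u$ and observe that $x'=z+(1-\lambda)v'$. Convexity of $Q$ and the bound $\langle p,u\rangle\ge(1-\nu)\|u\|^2$ give
$$Q(x')\le Q(z)+(1-\lambda)Z\le Q(z)\le f(y)-\lambda\big(1-\nu-\tfrac\ell2\big)\|u\|^2.$$
The last coefficient is positive because $\ell<S\le2(1-\nu)$. Moreover,
$$Z\ge\langle\nabla Q(z),v'\rangle=\langle p-\ell\lambda u,v'\rangle\ge-4\|u\|\|v'\|.$$
Thus $\|u\|\ge\alpha\|v'\|/(4\theta)$. Since $f(y)\le H_k$, Claim 2 follows.

Now let $t=t_{k+1}$ and $y'=x^{k+1}_{\rm ex}=x'+\gamma tv'$. By (3.3), $V_Q(x',\cdot)$ is convex, so the two claims give
$$V_Q(x',tv')+tD\le(1-t)Q(x')+t\big(V_Q(x',v')+D\big)\le H_k-\sigma\|v'\|^2. \tag{3.4}$$
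Since $x'=(y'+\gamma tx)/(1+\gamma t)$ and $\gamma\le1$, we have $\phi(x')\le\phi(y')+t\phi(x)$. Consequently,
$$V_f(x',tv')=V_Q(x',tv')+\Big(\frac\theta\gamma-1\Big)\phi(x')-\frac\theta\gamma\phi(y')\le V_Q(x',tv')+tD.$$
The other two terms of $H_{k+1}$ satisfy
$$f(x')\le Q(x'),\qquad f(y')\le Q(y')\le\Big(1-\frac\gamma\theta\Big)Q(x')+\frac\gamma\theta V_Q(x',tv').$$
Together with Claim 2 and (3.4), these three bounds prove (3.1).

*Case (B).* Apply Lemma 2.4 with $\gamma=0$, and put $\Lambda=L\bar\gamma$. Then $\|\nabla f(x)-p\|\le\Lambda d_k$. We first find constants $A_0,A_1\ge0$ such that
$$2\Lambda d_k\|w\|-\zeta^2/h\le A_0d_k^2+A_1d_{k+1}^2,\qquad A_0+A_1<(1+2\theta)(S-\ell). \tag{3.5}$$

If $3\varepsilon\ge\nu^2$, take $A_0=(1+3\theta)\Lambda$ and $A_1=(1+\theta)\Lambda$. These work because $\|w\|\le(1+\theta)d_{k+1}+\theta d_k$.

If $3\varepsilon<\nu^2$, we are in Regime III with $\beta>\frac23$, $h=\varepsilon$ and $m=c\sqrt\beta\ge c^2$. The numbers $a=1-m$ and $b=\beta-m\ge0$ satisfy
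$$a\le\nu^2,\qquad (1+2\theta)\varepsilon=a+b=\nu^2+(\sqrt\beta-c)^2,\qquad (a+b)S=c^2\varepsilon^2.$$
From $\varepsilon w=m\varepsilon v-au$ we get $(\nu-a)\varepsilon\|w\|\le\nu m\varepsilon d_k+a|\zeta|$. Since $\nu-a\ge\nu(1-\sqrt a)\ge\nu m/2$, this gives
$$\varepsilon\|w\|\le2\varepsilon d_k+\frac{2a}{\nu m}|\zeta|.$$
Maximizing over $|\zeta|$, we obtain
$$2\Lambda d_k\varepsilon\|w\|-\zeta^2\le\Big(4\Lambda\varepsilon+\frac{4\Lambda^2a^2}{\nu^2m^2}\Big)d_k^2\le5\Lambda\varepsilon d_k^2.$$
The last inequality uses $\Lambda<\nu^2S/(6\varepsilon)$ and $aS\le m^2\varepsilon^2/\beta$. Condition (B) gives $(1+2\theta)(S-\ell)>6\Lambda$, so (3.5) holds with $A_0=5\Lambda$ and $A_1=0$.

Now put $2\sigma'=(1+2\theta)(S-\ell)-A_0-A_1>0$ and $\Delta_k=f(x^k)-f(x^{k-1})$. Define
$$P_k=\theta\Delta_k+\tfrac12(\kappa+\theta\ell)d_k^2,\qquad R_k=[P_k]_++\tfrac12A_0d_k^2,\qquad H_k=f(x^k)+R_k.$$
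Applying (2.2) at $x$ to the points $x'$ and $x^{k-1}$ gives
$$\Delta_{k+1}\le\langle\nabla f(x),v'\rangle+\tfrac\ell2d_{k+1}^2,\qquad \theta\langle\nabla f(x),v\rangle+\tfrac\kappa2\|v\|^2\le t_kP_k\le[P_k]_+.$$
By (2.6) and (3.5),
$$2\langle\nabla f(x),w\rangle\le\kappa\|v\|^2+A_0d_k^2-\big(\kappa+(1+2\theta)S-A_1\big)d_{k+1}^2.$$
Combining these three inequalities yields
$$\Delta_{k+1}+P_{k+1}+\big(\tfrac12A_0+\sigma'\big)d_{k+1}^2\le R_k. \tag{3.6}$$

We also have $\theta A_0\le\kappa$. This is clear if $\theta=0$. Otherwise we are in Regime III, where $A_0<(1+2\theta)S=c^2\varepsilon$, $\theta\varepsilon\le\beta$ and $\kappa=c^2\beta$. Dividing (3.6) by $1+\theta$ and using $R_k\ge0$ therefore gives
$$\Delta_{k+1}+\Big(\tfrac12A_0+\frac{\sigma'}{1+\theta}\Big)d_{k+1}^2\le R_k.$$
This and (3.6) prove (3.1) with $\sigma=\sigma'/(1+\theta)$.

*Case (C).* As in [7, Proposition 3.2], apply (2.1) at $x^k_{\rm in}$ to both $x$ and $x'$ to get
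$$2f(x')-2f(x)\le2\langle p,v'\rangle+L\|u\|^2+L\beta^2d_k^2+L\delta(d_k^2+d_{k+1}^2).$$
Since $u+v'=\beta v$, we have
$$2\langle p,v'\rangle\le\beta^2d_k^2-\|u\|^2-d_{k+1}^2+2\nu\|u\|d_{k+1}\le\beta^2d_k^2-L\|u\|^2-\Big(1-\frac{\nu^2}{1-L}\Big)d_{k+1}^2.$$
Thus (3.1) holds for $H_k=f(x^k)+\frac12\big((1+L)\beta^2+L\delta\big)d_k^2$.

It remains to check (3.2). In every case $\{\gamma_k\}$ is bounded and $\|u\|\le e_k$, so
$$\|\nabla f(x^k)\|\le(1+\nu)\|u\|+L\gamma_kd_k\le Ce_k.$$
Moreover, $H_k-f(x^k)$ is nonnegative and at most a constant multiple of
$$d_k^2+|f(x^{k-1})-f(x^k)|+|f(x^k_{\rm ex})-f(x^k)|.$$
By (2.1) and the gradient bound, this is at most a constant multiple of $e_k^2$. ∎

### 3.2 Convergence Analysis

Suppose that the PLK condition holds at $\bar x$. With the data of Definition 2.1 and Proposition 3.1, put
$$E_k=H_k-f(\bar x),\qquad\Phi(t)=2C\varphi(t/2)+2\sqrt{2Ct}.$$

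**Proposition 3.2.** *Assume (A), (B) or (C). Suppose that, for $k=k_0,\dots,K$, step $k$ lies in $X$, $x^k\in U$, $E_k<\bar\eta$ and $E_{k+1}\ge0$. Then $\Phi'(E_k)e_k\ge1$ for each such $k$ with $E_k>0$, and*
$$\sum_{k=k_0}^Kd_{k+1}\le\frac12d_{k_0}+\frac2\sigma\Phi(E_{k_0}). \tag{3.7}$$

**Proof.** Let $E_k>0$. If $f(x^k)-f(\bar x)\ge E_k/2$, the PLK inequality and (3.2) give $C\varphi'(E_k/2)e_k\ge1$. Otherwise (3.2) gives $Ce_k^2\ge E_k/2$. In both cases $\Phi'(E_k)e_k\ge1$.

Concavity of $\Phi$ and (3.1) now yield $\sigma d_{k+1}^2\le e_k\big(\Phi(E_k)-\Phi(E_{k+1})\big)$. Using $\sqrt{st}\le s/4+t$, we obtain
$$3d_{k+1}\le d_k+\frac4\sigma\big(\Phi(E_k)-\Phi(E_{k+1})\big).$$
This also holds if $E_k=0$, since then $E_{k+1}=d_{k+1}=0$. Summation proves (3.7). ∎

Our main convergence result is the following.

**Theorem 3.3.** *Let $X=\mathbb R^n$, and let $\{x^k\}$ be generated by Algorithm 1 under (A), (B) or (C). If $\inf_kf(x^k)>-\infty$, then:*

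**(i)** *The sequences $\{d_k\}$, $\{\nabla f(x^k)\}$ and $\{\nabla f(x^k_{\rm ex})\}$ are square summable. In particular, $\nabla f(x^k)\to0$.*

**(ii)** *If the PLK condition holds at an accumulation point $\bar x$, then $\sum_kd_k<\infty$, $x^k\to\bar x$ and $\nabla f(\bar x)=0$.*

**(iii)** *If it holds at $\bar x$ with exponent $q\le1/2$, then $x^k$, $\nabla f(x^k)$ and $f(x^k)$ converge linearly. If it holds with exponent $q\in(1/2,1)$, then*
$$\|x^k-\bar x\|=O\big(k^{-\frac{1-q}{2q-1}}\big),\quad\|\nabla f(x^k)\|=O\big(k^{-\frac1{4q-2}}\big),\quad|f(x^k)-f(\bar x)|=O\big(k^{-\frac1{2q-1}}\big).$$

The last two exponents exceed the exponents $\frac{1-q}{2q-1}$ and $\frac{2-2q}{2q-1}$ stated in [7]. The rate for the values is the usual one for descent methods [3].

**Proof.** Summing (3.1) gives $\sum_kd_k^2<\infty$. Assertion (i) then follows from (3.2) and the Lipschitz continuity of $\nabla f$.

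For (ii), note that $H_k-f(x^k)\to0$ and that $\{H_k\}$ is nonincreasing. Hence $E_k\downarrow0$. Choose $r$ with $\mathbb B(\bar x,r)\subset U$, and then $k_0$ such that $E_{k_0}<\bar\eta$ and
$$\|x^{k_0}-\bar x\|+\tfrac12d_{k_0}+\tfrac2\sigma\Phi(E_{k_0})<r.$$
By induction, (3.7) keeps all later iterates in $\mathbb B(\bar x,r)$. Thus (3.7) holds for every $K$, and (ii) follows.

For (iii), let $\bar q=\max\{q,\frac12\}$. Near zero we have $\Phi'(t)=O(t^{-\bar q})$ and $\Phi(t)=O(t^{1-\bar q})$. By (3.1), $\sigma e_k^2\le2(E_{k-1}-E_{k+1})$. Proposition 3.2 therefore gives a constant $C'$ such that
$$E_{k+1}^{2\bar q}\le E_k^{2\bar q}\le C'(E_{k-1}-E_{k+1})\quad\text{for large }k.$$
If $\bar q=\frac12$, then $E_k$ decays geometrically.

Let $q>\frac12$ and $0<E_{k+1}\le E_{k-1}\le1$. If $E_{k-1}\le2E_{k+1}$, then
$$E_{k+1}^{1-2q}-E_{k-1}^{1-2q}\ge(2q-1)E_{k-1}^{-2q}(E_{k-1}-E_{k+1})\ge\frac{2q-1}{4^qC'}.$$
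Otherwise the left side is at least $2^{2q-1}-1$. Hence $E_k=O(k^{-1/(2q-1)})$.

Finally, (3.2) and (3.7) give
$$\|x^k-\bar x\|=O(E_{k-1}^{1-\bar q}),\qquad\|\nabla f(x^k)\|=O(E_{k-1}^{1/2}),\qquad|f(x^k)-f(\bar x)|=O(E_{k-1}),$$
which proves (iii). ∎

Local convergence requires no further reduction of the stepsize.

**Theorem 3.4.** *Let $X=\mathbb B(\bar x,r)$, where $\bar x$ is a local minimizer at which the PLK condition holds. Assume (A), (B) or (C). If $x^0=x^1$ is sufficiently close to $\bar x$, then:*

**(i)** *The sequences $\{x^k\}$, $\{x^k_{\rm in}\}$ and $\{x^k_{\rm ex}\}$ remain in $X$ and converge to a local minimizer $\tilde x$ with $f(\tilde x)=f(\bar x)$.*

**(ii)** *If the PLK condition holds with exponent $q$, the rates of Theorem 3.3(iii) hold with $\tilde x$ in place of $\bar x$.*

**Proof.** Choose an open ball $B\subset X\cap U$ centered at $\bar x$ on which $0\le f-f(\bar x)<\bar\eta$. Since $\nabla f(\bar x)=0$, we have $\|g^k\|\le L\|x^k_{\rm ex}-\bar x\|/(1-\nu)$ whenever $x^k_{\rm ex}\in X$. Hence there is $r'>0$, smaller than the radius of $B$, such that step $k$ lies in $B$ whenever $x^{k-1},x^k\in\mathbb B(\bar x,r')$.

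Let $x^1$ be so close to $\bar x$ that
$$\|x^1-\bar x\|+\tfrac2\sigma\Phi\big(f(x^1)-f(\bar x)\big)<r'.$$
Suppose that $x^0,\dots,x^K\in\mathbb B(\bar x,r')$. Then (3.1) gives $0\le E_{k+1}\le E_k\le f(x^1)-f(\bar x)<\bar\eta$ for $1\le k\le K$. Estimate (3.7) with $k_0=1$ and $d_1=0$ shows that $x^{K+1}\in\mathbb B(\bar x,r')$.

By induction, all steps lie in $B$ and $\sum_kd_k<\infty$. The three sequences therefore have a common limit $\tilde x\in B$, which is stationary by (3.2). The PLK inequality excludes $f(\tilde x)>f(\bar x)$, so $\tilde x$ minimizes $f$ on $B$. Now $E_k\downarrow0$, and the proof of Theorem 3.3(iii) applies. ∎

## 4 Consequences for First-Order Methods with Momentum

### 4.1 Extragradient Method and Sharpness-Aware Minimization

The methods EGm and SAMm of [7] use the updates
$$x^{k+1}=x^k_{\rm in}-\tau_1\nabla f\big(x^k_{\rm ex}\mp\tau_2\nabla f(x^k_{\rm ex})\big),$$
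respectively. The results in [7] require $L\tau_2<\frac12$ and restrict the momentum accordingly.

**Theorem 4.1.** *Let $f\in\mathcal C^{1,1}_L$ be bounded below, and let $0<L\tau_2<1$. If (A), (B) or (C) holds with $\nu=L\tau_2$ and $\tau=(1-\nu^2)\tau_1$, then EGm and SAMm satisfy all assertions of Theorem 3.3.*

**Proof.** Let $p=\nabla f(x^k_{\rm ex})$, and let $\hat g$ be the outer gradient in the update. Then $\|\hat g-p\|\le\nu\|p\|$. The vector $g^k=\hat g/c^2$ satisfies $\tau g^k=\tau_1\hat g$ and
$$\|g^k-p\|^2-\nu^2\|g^k\|^2=c^{-2}\big(\|\hat g-p\|^2-\nu^2\|p\|^2\big)\le0.$$
Both methods are therefore instances of Algorithm 1. ∎

For EGm the bound $L\tau_2<1$ is necessary, since the iterates do not move when $f=\|\cdot\|^2/(2\tau_2)$.

### 4.2 Inexact Proximal Point Method

Let $F$ be proper, lower semicontinuous, $\varrho$-weakly convex and bounded below. Let $\mu>0$ with $\mu\varrho<1$. The method IPPm of [7] is the iteration of Algorithm 1 with
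$$g^k=(x^k_{\rm ex}-z^k)/\mu,\qquad\|z^k-{\rm Prox}_{\mu F}(x^k_{\rm ex})\|\le\nu\|z^k-x^k_{\rm ex}\|.$$
Let $f(x)=\inf_z\{F(z)+\|z-x\|^2/(2\mu)\}$ be the Moreau envelope. By [7, Propositions 4.7 and 4.10], $f$ is bounded below and has a Lipschitz gradient, its stationary points are stationary for $F$, and IPPm is an instance of IGDm for $f$.

**Theorem 4.2.** *If $\gamma_k=\lambda\beta_k$ with $\lambda\in[0,1]$ and $\tau<\mu S(\beta,\lambda\beta,\nu)$, then IPPm satisfies all assertions of Theorem 3.3 for $f$. In particular, its accumulation points are stationary for $F$.*

**Proof.** The function $f-\|\cdot\|^2/(2\mu)$ is an infimum of affine functions and hence concave. Thus $\ell=1/\mu$ is a descent constant, and (A) holds. ∎

Unlike the bound in [7, Theorem 4.11], this one does not deteriorate as $\mu\varrho\uparrow1$.

## 5 Sharpness of the Stepsize Conditions

Fix $0\le\gamma\le\beta<1$, $\nu\in(0,1)$ and $\tau>0$, and let $S=S(\beta,\gamma,\nu)$. We say that IGDm *fails* for $f$ if $f$ is bounded below and some run of Algorithm 1 with $\beta_k\equiv\beta$ and $\gamma_k\equiv\gamma$ has $\nabla f(x^k)\not\to0$.

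**Theorem 5.1.**

**(i)** *In Regime III, IGDm fails for $f=\frac S{2\tau}\|\cdot\|^2$ on $\mathbb R^3$. This function belongs to $\mathcal C^{1,1}_L$ whenever $L\tau\ge S$.*

**(ii)** *In Regimes I and II, if $\ell\tau>S$, then IGDm fails for a $\mathcal C^\infty$ function of at most four variables with a Lipschitz gradient and descent constant $\ell$.*

**(iii)** *If $L\tau>4(1-\nu)(1-\beta)$, then IGDm fails for some $f\in\mathcal C^{1,1}_L$ on $\mathbb R^2$. This covers $L\tau>2S$ in Regime I and $L\tau>8S$ in Regime II.*

*In particular, the constant in (A) cannot be increased for any $\beta$, $\lambda$, $\nu$.*

**Proof.** We may take $\tau=1$. For a sequence $(x^k)_{k\in\mathbb Z}$ put
$$v^k=x^k-x^{k-1},\qquad y^k=x^k+\gamma v^k,\qquad u^k=\beta v^k-v^{k+1}.$$
Call it an *orbit* of $f$ if $\|u^k-\nabla f(y^k)\|\le\nu\|u^k\|$ for all $k$.

One extra variable turns an orbit into a run with equal initial points. Consider $f(x)+\frac S2t^2$, started at $(x^1,T)$. For large $T$, the vector $g^1=(x^1-x^2,ST)$ satisfies the error condition. For $k\ge2$, use $u^k$ in the variable $x$ and the exact derivative in the variable $t$. The error condition still holds, and the first component of the $k$th iterate is $x^k$. It therefore suffices to construct orbits with $\nabla f(x^k)\not\to0$.

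*Regime III: a circle.* Identify $\mathbb R^2$ with $\mathbb C$. By Lemma 2.3(ii), there is $z$ with $|z|=1$ and $\Omega:=|1-z|^2=S/m$. For $x^k=z^k$ we compute
$$|u^k|^2=\Omega(\varepsilon^2+\beta\Omega),\qquad|y^k|^2=1+\Gamma\Omega,\qquad2\langle u^k,y^k\rangle=\Omega(\varepsilon+2\rho+\gamma\Omega).$$
Hence
$$|u^k-Sy^k|^2-\nu^2|u^k|^2=(S-m\Omega)^2+\Omega\Psi(S)=0.$$
So $(z^k)$ is an orbit of $\frac S2|\cdot|^2$, which proves (i).

For (ii), we first construct a sequence $(x^k)$ whose first coordinate is $\alpha(k-\gamma)$ for some $\alpha>0$, and a bounded sequence $(p^k)$, such that for all $j,k\in\mathbb Z$
$$\|u^k-p^k\|=\nu\|u^k\|,\qquad G_j:=\langle p^k,y^{k+j}-y^k\rangle+\tfrac S2\|y^{k+j}-y^k\|^2\ge0. \tag{5.1}$$
In both constructions, $G_j$ does not depend on $k$.

*Regime I: a line.* Take $x^k=k-\gamma\in\mathbb R$ and $p^k=-(1-\nu)\varepsilon$. Then $u^k=-\varepsilon$ and $G_j=\frac S2j(j-1)$, so (5.1) holds.

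*Regime II: a zigzag or a helix.* For $z=e^{i\omega}\ne1$ and $\Omega=|1-z|^2$, consider in $\mathbb R\times\mathbb C$ the points
$$x^k=\Big(\alpha(k-\gamma),\ \frac{z^k}{1+\gamma(1-\bar z)}\Big),\qquad\text{for which}\quad y^k=(\alpha k,z^k).$$
Let $h=\nu^2N=\varepsilon+\eta S$, with $\eta$ from Lemma 2.3(i), and put $p^k=u^k+h(y^{k+1}-y^k)$. The identity $u^k=-\varepsilon(y^{k+1}-y^k)-\rho(v^{k+1}-v^k)$ gives
$$p^k=\Big(\eta S\alpha,\ z^k\big[R-(\gamma R-\eta S)(z-1)\big]\Big),\qquad R=\frac{\rho\Omega}{1+\Gamma\Omega}.$$
We choose $z$ so that, for some real $\chi>0$,
$$p^k=S\big(\eta\alpha,\ z^k[1-\chi(z-1)]\big),\qquad\big(\eta+\tfrac12\big)\sqrt\Omega\le1. \tag{5.2}$$

- If $\eta\le0$, take $z=-1$. Then (5.2) holds with $2\chi S=\frac{4\rho}{1+2\gamma}-(1+2\eta)S$. This is positive because $(1+2\eta)S\le(1+\eta)S\le\rho$.
- If $\eta>0$, take $1/\Omega=\rho/S-\Gamma$, so that $R=S$ and $\chi=\gamma-\eta>0$. Since $1/\varepsilon\ge1+\beta+\beta^2\ge1+\Gamma$, Lemma 2.3(i) gives
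$$1/\Omega=(1+\eta)(1/\varepsilon+\gamma)-\Gamma\ge(1+\eta)(1+\gamma)\ge(1+\eta)^2.$$
Thus such a $z$ exists, and (5.2) holds.

Now define $\alpha>0$ by $\alpha^2(\eta+\frac12)=\chi\Omega$. From (5.2),
$$G_j/S=\alpha^2\big(\eta j+\tfrac12j^2\big)-\chi\langle z-1,z^j-1\rangle,$$
and therefore
$$G_{j+1}-G_j=S\alpha^2\Big[j+\big(\eta+\tfrac12\big)(1-\cos j\omega)\Big].$$
Since $0\le1-\cos j\omega\le|1-z^j|\le|j|\sqrt\Omega$, this difference is nonnegative for $j\ge0$ and nonpositive for $j\le0$. Hence $G_j\ge G_0=G_1=0$.

To verify the error condition, apply the equality case of (2.5) to $v=v^k$ and $v'=v^{k+1}$. Here $\|v\|=\|v'\|$ and $w=y^{k+1}-y^k$, and $M=\|w\|^2$ by (2.7). We obtain
$$0=\|p^k\|^2-c^2\|u^k\|^2+hS\|w\|^2=2hG_1+\nu^2\|u^k\|^2-\|p^k-u^k\|^2.$$
Since $G_1=0$, this completes the proof of (5.1).

*Construction of the objective.* Choose $s\in(S,\ell)$ and put
$$Q_k(y)=\langle p^k,y-y^k\rangle+\tfrac s2\|y-y^k\|^2,\qquad F=\inf_k\min\{1,Q_k\}.$$
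The function $F$ is bounded, and $F-\frac s2\|\cdot\|^2$ is concave. It is globally Lipschitz because $\|\nabla Q_k\|^2=\|p^k\|^2+2sQ_k$.

For $k\ne j$ we have $\|y^j-y^k\|\ge\alpha$. By (5.1), the affine function $Q_k-Q_j$ is at least $\frac12(s-S)\|y^j-y^k\|^2$ at $y^j$. Its slope is at most $2\sup_i\|p^i\|+s\|y^j-y^k\|$. Thus $F=Q_j$ on a ball around $y^j$ whose radius does not depend on $j$.

Let $f$ be the convolution of $F$ with an even smooth probability density supported in a ball of smaller radius. Then $f$ is bounded and $\mathcal C^\infty$, its Hessian is bounded, $s$ is a descent constant, and $\nabla f(y^k)=p^k$. So $(x^k)$ is an orbit of $f$.

For (iii), take the $1$-periodic function $f$ on $\mathbb R$ with
$$f'(t)=(1-\nu)\varepsilon(4|t|-1)\qquad\text{for }|t|\le\tfrac12.$$
Its derivative has Lipschitz constant $4(1-\nu)\varepsilon<L$, and $x^k=k-\gamma$ is an orbit, with $\alpha=1$. The comparisons with $S$ follow from Definition 2.2 and Lemma 2.3(i).

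In both (ii) and (iii) we have $\|\nabla f(y^k)\|\ge(1-\nu)\|u^k\|\ge(1-\nu)\varepsilon\alpha$. This finishes the proof if $\gamma=0$, since then $y^k=x^k$.

Suppose that $\gamma>0$ and that $\nabla f(x^k)$ happens to tend to zero. Add $\sum_k\psi(\cdot-x^k)$ to $f$, where $\psi$ is smooth, $\nabla\psi(0)\ne0$, and $\psi$ is supported in $\mathbb B(0,\alpha\min\{\gamma,1-\gamma\})$. The gradients at the points $y^k$ are unchanged, while $\nabla f(x^k)\to\nabla\psi(0)\ne0$. If the $\mathcal C^2$ norm of $\psi$ is small, the required constant $\ell$ or $L$ remains valid. ∎

We can now identify the correct form of (1.1) for large momentum. Let $T(\beta,\delta,\nu)$ be the supremum of all $T$ with the following property: whenever $L\tau<T$, we have $\nabla f(x^k)\to0$ for every $f\in\mathcal C^{1,1}_L$ bounded below and every run with $\beta_k\le\beta$ and $|\beta_k-\gamma_k|\le\delta$.

**Corollary 5.2.** *For all $\nu\in(0,1)$ and $\delta\ge0$,*
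$$\lim_{\beta\uparrow1}\frac{T(\beta,\delta,\nu)}{(1-\beta)^2}=\frac{1-\nu^2}{2\big(1-\sqrt{1-\nu^2}\big)}.$$

**Proof.** Let $\varepsilon\le\nu^2/5$. Use Theorem 3.3 under (B) with $\ell=L$ and $\bar\gamma=1+\delta$, and Theorem 5.1(i) with $\gamma=\beta$. They give
$$\frac{S(\beta,0,\nu)}{1+6(1+\delta)\varepsilon/\nu^2}\le T(\beta,\delta,\nu)\le S(\beta,\beta,\nu).$$
Lemma 2.3(iii) completes the proof. ∎

## 6 Concluding Remarks and Open Questions

IGDm converges for every momentum bound $\beta<1$ and every relative error $\nu<1$ once the stepsize is below an explicit bound. For the family joining the heavy ball and Nesterov methods, $S$ is the exact bound on $\ell\tau$, and varying the momentum does not lower it. For fixed $\nu>0$, the admissible stepsize has order $(1-\beta)^2$ as $\beta\uparrow1$, compared with $1-\beta$ for exact gradients.

Two questions are not settled here. In Regimes I and II, the threshold in terms of the two-sided constant $L$ is determined only up to the factors 2 and 8. For extrapolation parameters unrelated to $\beta_k$, it is determined only asymptotically as $\beta\uparrow1$.

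## References

[1] H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, *Math. Program.* 116 (2009).

[2] H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).

[3] P. Frankel, G. Garrigos and J. Peypouquet, Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates, *J. Optim. Theory Appl.* 165 (2015).

[4] O. Gannot, A frequency-domain analysis of inexact gradient methods, arXiv:1912.13494.

[5] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[6] C. Josz, L. Lai and X. Li, Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients, *SIAM J. Optim.* 33 (2023).

[7] P. D. Khanh, B. S. Mordukhovich and D. B. Tran, Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method, arXiv:2505.03050.

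[8] L. Lessard, B. Recht and A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, *SIAM J. Optim.* 26 (2016).

[9] P. Liu, B. S. Mordukhovich and H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.

[10] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Dokl. Akad. Nauk SSSR* 269 (1983).

[11] P. Ochs, Y. Chen, T. Brox and T. Pock, iPiano: Inertial proximal algorithm for nonconvex optimization, *SIAM J. Imaging Sci.* 7 (2014).

[12] D. Pasechnyuk-Vilensky and M. Takáč, Two answers on heavy-ball dynamics, arXiv:2610.09912.

[13] B. T. Polyak, Some methods of speeding up the convergence of iteration methods, *USSR Comput. Math. Math. Phys.* 4 (1964).

[14] A. Vasin, A. Gasnikov, P. Dvurechensky and V. Spokoiny, Accelerated gradient methods with absolute and relative noise in the gradient, arXiv:2102.02921.

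[15] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968).

[16] S. K. Zavriev and F. V. Kostyuk, Heavy-ball method in nonconvex optimization problems, *Comput. Math. Model.* 4 (1993).
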